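# The $n^{-1/4}$ lower bound in a stochastic volatility model: a proof by feedback coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A diffusion $\mathrm dX_t=v_t\,\mathrm dB_t+\text{drift}$ is observed at the times $i/n$, $i=0,\dots,n$. Its hidden volatility solves $\mathrm dv_t=\sigma(\theta,v_t)\,\mathrm dW_t+\text{drift}$. Hoffmann (Stochastic Process. Appl. 97 (2002) 147) identified $n^{-1/4}$ as a lower bound for estimating $\theta$. We give a short proof that treats a general $\sigma$ directly. One volatility is pulled towards another by a linear feedback, and a single application of Itô's formula controls all the error terms.

The theorem has two readings. If the growth constants of the drifts are free, we prove it as printed. If they are fixed, we show that the printed statement is false, and we prove it when its Lipschitz condition in $\theta$ holds uniformly near a non-zero initial volatility. This is automatic in all the examples of the original paper.

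*MSC:* 62C20; 62M05; 60H10

*Keywords:* Stochastic volatility; High frequency data; Minimax lower bound; Generalized coupling

## 1. Introduction and main result

When the volatility of a diffusion is an unobserved diffusion, the law of a discrete sample is a mixture over volatility paths, and the likelihood is not explicit. Genon-Catalot et al. (2000) studied such models over long time intervals, where the usual rate $n^{-1/2}$ holds. On a fixed interval, Gloter (2000) estimated the diffusion coefficient of the volatility at the rate $n^{-1/4}$, and Hoffmann (2002) gave the matching lower bound.

Hoffmann first treats a constant coefficient. He conditions on the volatility and compensates a change of parameter by a smoothed dilation of the Brownian path. He then passes to general coefficients by rescaling experiments. Path transformations of this kind were developed for fractional volatility by Gloter and Hoffmann (2004), Rosenbaum (2008) and Chong et al. (2024). Liu (2026, Lemma 3.2) obtains the rate $n^{-1/4}$ over a non-parametric class. There the alternatives may be chosen freely, so that statement does not give the bound for a prescribed family $\sigma(\theta,\cdot)$.

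This note keeps Hoffmann's idea of comparing conditionally Gaussian data after shifting the hidden path, but produces the shift by a feedback drift. Adding such a drift and removing it by Girsanov's theorem is the *generalized coupling* method of ergodic theory (Hairer et al., 2011). Kulik and Scheutzow (2020) use it, with a stopping time, between equations with different coefficients. The way we split the distance between two mixtures is a total variation analogue of the shifted composition rule of Altschuler and Chewi (2023). Our contribution is to apply these devices to the lower bound, and to settle the question about its hypotheses described below.

### 1.1. Statistical setting

Let $B$ and $W$ be independent standard Brownian motions. For $t\in[0,1]$, let

$$X_t=x_0+\int_0^t v_s\,\mathrm dB_s+\int_0^t b(s,v_s,X_s)\,\mathrm ds,\tag{1}$$

$$v_t=v_0+\int_0^t\sigma(\theta,v_s)\,\mathrm dW_s+\int_0^t\rho(s,v_s)\,\mathrm ds.\tag{2}$$

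The data are $(X_{i/n})_{0\le i\le n}$ and the target is $\theta\in\Theta\subset\mathbb R^k$. The drifts $b,\rho$ and the initial value $v_0\in V\subset\mathbb R$ are nuisance parameters. The next two assumptions are those of Hoffmann (2002). Open sets are understood to be non-empty.

**Assumption A.**

A1. For each $\theta$, either $\sigma(\theta,\cdot)$ is Lipschitz with a positive infimum, or $\sigma(\theta,x)=\sigma(\theta)x$.

A2. There are constants $C_1,C_2>0$ with $|b(t,x,y)|\le C_1(1+|y|)$ and $|\rho(t,x)|\le C_2(1+|x|)$ for all $t,x,y$.

**Assumption B.**

B1. $V\ne\{0\}$.

B2. $\Theta$ is bounded and has an open subset $\Theta_0$.

B3. For some $v_0\in V$, the function $\sigma(\cdot,v_0)$ is Lipschitz on $\Theta_0$, and its range over $\Theta$ has non-empty interior.

#### 1.1.1. Main result

The normalized maximal risk of an estimator $F$ is

$$\mathbf R_n(F,n^{-1/4})=\sup_{b,\rho,\;v_0\in V}\ \sup_{\theta\in\Theta}E^n_\theta\{n^{1/2}|F-\theta|^2\}.$$

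Theorem 1 of Hoffmann (2002) asserts that, under Assumptions A and B,

$$\liminf_{n\to\infty}\ \inf_F\ \mathbf R_n(F,n^{-1/4})>0.\tag{3}$$

The supremum runs over the drifts satisfying A2, and this can be read in two ways. The constants $C_1,C_2$ may be *free*, that is, allowed to depend on the drifts, or they may be *fixed* in advance. The second reading is the substantial one, since it is the one to compare with upper bounds. For it we use a locally uniform version of the Lipschitz condition in B3.

**Assumption C.** There are $v_0\in V\setminus\{0\}$, a neighbourhood $J$ of $v_0$, an open set $\Theta_1\subset\Theta$ and $K>0$ such that

$$|\sigma(\theta,x)-\sigma(\theta',x)|\le K|\theta-\theta'|\qquad\text{for } x\in J,\ \ \theta,\theta'\in\Theta_1.$$

The original proof also takes the point $v_0$ of B3 to be non-zero.

**Theorem 1.** *Suppose that Assumptions A and B hold.*

(i) *If the constants in A2 are free, then* (3) *holds.*

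(ii) *If they are fixed and Assumption C holds, then* (3) *holds. It holds even when $b=\rho=0$ and the initial value is known to be the point $v_0$ of Assumption C.*

Part (ii) has a hypothesis that the printed statement lacks. Some such hypothesis is unavoidable.

**Proposition 1.** *There is a model satisfying Assumptions A and B, with $\sigma(\cdot,x)$ infinitely differentiable for every $x$, in which* (3) *fails for every fixed choice of $C_1,C_2$.*

Proposition 1 is proved in the Appendix and plays no part in the proof of Theorem 1. The corresponding gap in Hoffmann (2002) is in Section 3.2, step (d), where the fourth moment of $\sigma(\theta_1,v_s)-\sigma(\theta_1,v_0)$ is bounded by a constant times $s^2$. The volatility there has coefficient $\varepsilon_n^{-1/2}\sigma$, so this moment is in general of order $(s/\varepsilon_n)^2$. The gap does not concern constant coefficients.

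#### 1.1.2. The models of mathematical finance

Suppose that $\sigma(\theta,x)=h(\theta)\psi(x)$. By B3, $\psi$ is non-zero at the point named there, and $h$ is Lipschitz on $\Theta_0$ and not identically zero on $\Theta$. By A1, $\psi$ is then continuous. So Assumption C holds at any non-zero point of $V$, and B1 supplies one.

For such coefficients, (3) therefore holds in both readings under Assumptions A and B alone. This covers Hoffmann's basic case $\sigma=\sqrt\theta$ and the multiplicative form in A1. It also covers his two financial examples, $\sigma=\theta/2$ and $\sigma=\sqrt\theta\,x/2$, which come from models such as those of Heston (1993) and Wiggins (1987).

### 1.2. Sketch of proof of Theorem 1

We describe part (ii) informally. Complete proofs are in Sections 2 and 3.

*Step 1: feedback.* Take two coefficients at distance $\delta$, and drive the corresponding volatilities $v$ and $u$ by the same Brownian motion. Add the drift $\lambda(v-u)$ to $u$. Then $v-u$ has mean square at most of order $\delta^2/\lambda$.

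*Step 2: two costs.* Removing the drift by Girsanov's theorem costs $\lambda^2\cdot\delta^2/\lambda$ in entropy. Replacing $u$ by $v$ in the $n$ Gaussian increments costs $n\cdot\delta^2/\lambda$ in squared Hellinger distance. For $\lambda=\sqrt n$, both costs equal $\delta^2\sqrt n$. They are small when $\delta$ is a small multiple of $n^{-1/4}$.

The argument needs no smoothing kernel, Besov regularity, inversion of a path transformation or likelihood expansion. It also needs no reduction to constant coefficients.

## 2. The fundamental case: two coefficients and no drift

For a Lipschitz function $\sigma:\mathbb R\to\mathbb R$, let $P^n_\sigma$ be the law of the data when $b=0$ and $\mathrm dv_t=\sigma(v_t)\,\mathrm dW_t$. The initial values $x_0,v_0$ are fixed. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and $\|\cdot\|_2$ for the norm of $L^2[0,1]$.

**Proposition 2.** *Let $\sigma_0$ be $L$-Lipschitz, and let $r>0$ be such that*

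$$|x|\ge r\quad\text{and}\quad|\sigma_0(x)|\ge r\qquad\text{for }x\in I:=[v_0-2r,\,v_0+2r].\tag{4}$$

*Put $S=1+\sup_I|\sigma_0|$, and let $p>0$ be the probability that a standard Brownian motion stays in $(-r,r)$ up to time $S^2$. If $\sigma_1$ is Lipschitz and $\delta:=\sup_I|\sigma_1-\sigma_0|\le1$, then for $n\ge4L^4$,*

$$\|P^n_{\sigma_0}-P^n_{\sigma_1}\|\le1-p+4n^{1/4}\delta/r.$$

### 2.1. Preliminaries: the conditional law of the data

We use the inequalities of Le Cam and Pinsker (Tsybakov, 2009, Section 2.4):

$$\|P-Q\|^2\le1-\Big(\int\sqrt{\mathrm dP\,\mathrm dQ}\Big)^2,\qquad\|P-Q\|^2\le\frac12\int\log\frac{\mathrm dP}{\mathrm dQ}\,\mathrm dP.$$

For a continuous function $f$, let $Q_f$ be the law of $(x_0+\int_0^{i/n}f\,\mathrm dB)_{0\le i\le n}$. Since $B$ and $W$ are independent, $P^n_\sigma$ is the mixture $E\,Q_v$.

**Lemma 1.** *If $f,g$ are continuous and $|f|\ge r>0$ on $[0,1]$, then $\|Q_f-Q_g\|\le\sqrt n\,\|f-g\|_2/r$.*

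**Proof.** Let $\alpha_i,\beta_i$ be the $L^2$ norms of $f,g$ on $[(i-1)/n,i/n]$. Under $Q_f$ and $Q_g$ the increments are independent, with laws $N(0,\alpha_i^2)$ and $N(0,\beta_i^2)$. The squared affinity of these two laws is $2\alpha_i\beta_i/(\alpha_i^2+\beta_i^2)$, also when $\beta_i=0$. By Le Cam's inequality,

$$\|Q_f-Q_g\|^2\le1-\prod_{i=1}^n\Big(1-\frac{(\alpha_i-\beta_i)^2}{\alpha_i^2+\beta_i^2}\Big)\le\sum_{i=1}^n\frac{(\alpha_i-\beta_i)^2}{\alpha_i^2}\le\frac n{r^2}\|f-g\|_2^2.$$

The last step uses $\alpha_i^2\ge r^2/n$ and the triangle inequality on each interval. □

### 2.2. The feedback coupling: a key inequality

Let $\lambda=\sqrt n$, so that $\lambda\ge2L^2$. Under a probability $P$, start $v$ and $u$ at $v_0$ and let

$$\mathrm dv_t=\sigma_1(v_t)\,\mathrm dW_t,\qquad\mathrm du_t=\sigma_0(u_t)\,\mathrm dW_t+\lambda D_t1_{\{t\le\tau\}}\,\mathrm dt,$$

where

$$D=v-u,\qquad\tau=1\wedge\inf\{t:\ |v_t-v_0|\ge r\ \text{ or }\ |D_t|\ge r\}.$$

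To construct the pair, solve the Lipschitz system without the indicator up to time $\tau$, and then continue without the drift. On $[0,\tau]$, both processes lie in $I$ and $|D|\le r$.

**Lemma 2.** $\displaystyle E D_\tau^2+\lambda\,E\int_0^\tau D_t^2\,\mathrm dt\le2\delta^2.$

**Proof.** On $[0,\tau]$ we have $|\sigma_1(v_t)-\sigma_0(u_t)|\le\delta+L|D_t|$. Apply Itô's formula to $D^2$. The stochastic integral has a bounded integrand up to $\tau$, so

$$ED_\tau^2+2\lambda E\int_0^\tau D_t^2\,\mathrm dt=E\int_0^\tau\big(\sigma_1(v_t)-\sigma_0(u_t)\big)^2\,\mathrm dt\le2\delta^2+2L^2E\int_0^\tau D_t^2\,\mathrm dt.$$

Since $2L^2\le\lambda$, the claim follows. □

### 2.3. Proof of Proposition 2

(a) *Stopping.* The martingale $v_{t\wedge\tau}-v_0$ has bracket at most $S^2$. By the Dambis–Dubins–Schwarz theorem, it is a Brownian motion evaluated at this bracket. Hence $P(|v_\tau-v_0|<r)\ge p$. If $\tau<1$, then $|v_\tau-v_0|=r$ or $|D_\tau|=r$. Markov's inequality and Lemma 2 give

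$$P(\tau<1)\le1-p+\sqrt2\,\delta/r.\tag{5}$$

(b) *Removing the drift.* Let $\gamma_t=\lambda D_t/\sigma_0(u_t)$ for $t\le\tau$, and $\gamma_t=0$ afterwards. By (4), $\gamma$ is bounded. By Girsanov's theorem, $\tilde W=W+\int_0^\cdot\gamma_t\,\mathrm dt$ is a Brownian motion under

$$\mathrm d\tilde P=\exp\Big(-\int_0^1\gamma_t\,\mathrm dW_t-\frac12\int_0^1\gamma_t^2\,\mathrm dt\Big)\,\mathrm dP.$$

Since $\mathrm du_t=\sigma_0(u_t)\,\mathrm d\tilde W_t$ on $[0,1]$, uniqueness in law gives $P^n_{\sigma_0}=\tilde E\,Q_u$. By Pinsker's inequality, (4) and Lemma 2,

$$\|P-\tilde P\|^2\le\frac14E\int_0^1\gamma_t^2\,\mathrm dt\le\frac{\lambda\delta^2}{2r^2}.\tag{6}$$

(c) *Comparing the data.* We have $P^n_{\sigma_1}=E\,Q_v$. Insert the intermediate mixture $E\,Q_u$, and apply Lemma 1 on $\{\tau=1\}$, where $|v|\ge r$. Using (5), (6) and Lemma 2, we obtain

$$\begin{aligned}\|P^n_{\sigma_0}-P^n_{\sigma_1}\|&\le\|\tilde P-P\|+E\|Q_u-Q_v\|\\&\le\|\tilde P-P\|+P(\tau<1)+\frac{\sqrt n}r\Big(E\int_0^\tau D_t^2\,\mathrm dt\Big)^{1/2}\\&\le1-p+\frac\delta r\Big(\sqrt{\lambda/2}+\sqrt2+\sqrt{2n/\lambda}\Big).\end{aligned}$$

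As $\lambda=\sqrt n$, the last bracket is at most $4n^{1/4}$. □

## 3. The general case

### 3.1. Preliminaries

Let $P_0,P_1$ be laws of the data under parameters $\theta_0,\theta_1$, with any admissible nuisance parameters. Every estimator satisfies

$$|F-\theta_0|^2+|F-\theta_1|^2\ge\tfrac12|\theta_1-\theta_0|^2.$$

Integrating against $P_0\wedge P_1$, whose mass is $1-\|P_0-P_1\|$, gives Le Cam's two-point bound

$$\inf_F\mathbf R_n(F,n^{-1/4})\ge\tfrac14\,n^{1/2}|\theta_1-\theta_0|^2\,\big(1-\|P_0-P_1\|\big).\tag{7}$$

Note also that $\sigma(\theta,\cdot)$ is Lipschitz in both cases of A1.

### 3.2. Proof of Theorem 1

*Part* (ii). Take $b=\rho=0$ and $v_0$ as in Assumption C. If $\sigma(\theta,v_0)=0$ for all $\theta\in\Theta_1$, then $v\equiv v_0$ for all these $\theta$. They give the same law to the data, and (7) yields (3).

Otherwise, fix $\theta_0\in\Theta_1$ with $\sigma(\theta_0,v_0)\ne0$, and set $\sigma_0=\sigma(\theta_0,\cdot)$. Choose $r$ so small that (4) holds and $I\subset J$. With $p$ as in Proposition 2, put $\xi=pr/(8K)$.

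For large $n$, pick $\theta_1\in\Theta_1$ with $|\theta_1-\theta_0|=\xi n^{-1/4}$, and set $\sigma_1=\sigma(\theta_1,\cdot)$. Then $\delta\le K\xi n^{-1/4}\le1$, and Proposition 2 gives $\|P^n_{\sigma_0}-P^n_{\sigma_1}\|\le1-p/2$. By (7),

$$\inf_F\mathbf R_n(F,n^{-1/4})\ge p\,\xi^2/8>0.$$

*Part* (i). Fix $n$ and $v_0\in V\setminus\{0\}$. Take $b=0$ and $\rho(t,x)=\lambda(v_0-x)$, which is now admissible for every $\lambda>0$. Let $\theta\in\Theta$, and let $L$ be the Lipschitz constant of $\sigma(\theta,\cdot)$. The process $v$ has finite moments, and Itô's formula for $(v-v_0)^2$ gives, as in Lemma 2,

$$2\lambda\,E\|v-v_0\|_2^2\le2\sigma(\theta,v_0)^2+2L^2\,E\|v-v_0\|_2^2.$$

So $E\|v-v_0\|_2^2\to0$ as $\lambda\to\infty$. By Lemma 1 with $f\equiv v_0$, the law of the data tends in total variation to $Q_f$, whatever $\theta$ is. Apply (7) to two fixed distinct parameters and let $\lambda\to\infty$. This gives

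$$\inf_F\mathbf R_n(F,n^{-1/4})\ge\tfrac14n^{1/2}|\theta_1-\theta_0|^2,$$

and (3) follows. □

**Remark.** Part (ii) extends to any non-decreasing loss $\ell\ge0$ with $\ell(\xi/2)>0$. Indeed, $\sum_{i=0,1}\ell(n^{1/4}|F-\theta_i|)\ge\ell(\xi/2)$, so the maximal risk is at least $p\,\ell(\xi/2)/4$.

## Appendix A. Proof of Proposition 1

Assumption B3 restricts the dependence on $\theta$ at a single level of the volatility. We encode very precise information about $\theta$ at nearby levels, which the volatility visits with overwhelming probability.

### A.1. The model

Take $\Theta=(0,1)$ and $V=\{1\}$. Each integer $j\ge2$ is uniquely of the form $2N+2l$ or $2N+2l+1$, with $N\in\{1,2,4,\dots\}$ and $0\le l<N$. Put

$$a_{2N+2l}(\theta)=\cos(2^l\theta),\qquad a_{2N+2l+1}(\theta)=\sin(2^l\theta).$$

Let $g_\theta$ vanish at $0$ and on $[1,\infty)$, equal $a_j(\theta)/j^2$ at $1/j$ for $j\ge2$, and be affine on each interval $[1/(j+1),1/j]$, $j\ge1$. Then $|g_\theta|\le1/4$, and its slopes are at most $2j^{-2}j(j+1)\le4$ in absolute value. Define

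$$\sigma(\theta,x)=1+\theta+g_\theta(|x^2-1|).$$

This function takes values in $[3/4,9/4]$, is $12$-Lipschitz in $x$, and is infinitely differentiable in $\theta$ for each $x$. Since $\sigma(\theta,1)=1+\theta$, Assumptions A1 and B hold.

Fix $C_1,C_2$. Write $Z\prec\varepsilon$ if $(E|Z|^q)^{1/q}\le c_q\varepsilon$ for every $q\ge2$, with $c_q$ depending only on $q,x_0,C_1,C_2$. By A2, the Burkholder–Davis–Gundy (BDG) inequality and Gronwall's lemma,

$$\sup_{t\le1}(|v_t|+|X_t|)\prec1,\qquad\sup_{t\le s\le t+h}|v_s-v_t|\prec\sqrt h.\tag{A.1}$$

### A.2. Estimating the volatility and its coefficient

For a process $Y$, an integer $m$ and $t\le1-1/m$, define the local realized variance

$$R^m_t(Y)=m\sum_{i=1}^m\big(Y_{t+i/m^2}-Y_{t+(i-1)/m^2}\big)^2.$$

Let $Y$ be $X$ or $v^2$. Its diffusion coefficient $\beta$ is $v$ or $2v\sigma(\theta,v)$, respectively. By (A.1), both its drift and $\beta$ are $\prec1$, and $\beta_s^2-\beta_t^2\prec|s-t|^{1/2}$. Let $\underline s$ be the last point $t+i/m^2$ not exceeding $s$, so that $Y_s-Y_{\underline s}\prec1/m$. Itô's formula and the BDG and Minkowski inequalities give

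$$R^m_t(Y)-\beta_t^2=m\int_t^{t+1/m}(\beta_s^2-\beta_t^2)\,\mathrm ds+2m\int_t^{t+1/m}(Y_s-Y_{\underline s})\,\mathrm dY_s\ \prec\ m^{-1/2}.\tag{A.2}$$

It suffices to contradict (3) along a subsequence. Let $N$ be a large power of two, $m=N^8$ and $n=m^8$. At multiples $t$ of $1/n$, define the statistics

$$\hat y_t=R^{m^4}_t(X)\quad(t\le3/4),\qquad\hat z_t=R^m_t(\hat y)\quad(t\le1/2).$$

By (A.2), $\hat y_t-v_t^2\prec m^{-2}$. Increments of $v^2$ over a time $m^{-2}$ are $\prec m^{-1}$. Replacing $v^2$ by $\hat y$ therefore changes each of the $m$ squares in $R^m_t$ by a quantity $\prec m^{-3}$, and $\hat z_t-R^m_t(v^2)\prec m^{-1}$. Using (A.2) again,

$$\hat z_t-4v_t^2\sigma(\theta,v_t)^2\prec m^{-1/2}=N^{-4}.$$

Next let $\kappa=1\wedge\inf\{t:|v_t-1|\ge1/N\}$. By Itô's formula and BDG,

$$\tfrac9{16}\,\kappa\le\langle v\rangle_\kappa=(v_\kappa-1)^2-2\int_0^\kappa(v_s-1)\,\mathrm dv_s\ \prec\ 1/N.$$

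Put $T=\{i/n:0\le i\le n/2\}$. Let $G$ be the event that $\kappa<1/2$ and that, for every $t\in T$, the three quantities

$$|\hat y_t-v_t^2|,\qquad|\hat z_t-4v_t^2\sigma(\theta,v_t)^2|,\qquad\sup_{t\le s\le t+1/n}|v_s^2-v_t^2|$$

are at most $N^{-3}$. By Markov's inequality, each of these $O(N^{64})$ conditions fails with probability $O(N^{-q})$ for every $q$. Hence $P(G^c)=O(n^{-q})$ for every $q$, uniformly in $\theta,b,\rho$.

### A.3. Recovering the parameter

For $2N\le j<4N$, let $t_j$ be the first point of $T$ minimizing $\big||\hat y_t-1|-1/j\big|$. Set

$$\hat s_t=\big(\hat z_t/(4\hat y_t)\big)^{1/2},\qquad\hat a_j=j^2(\hat s_{t_j}-\hat s_0),$$

with $\hat s_t=0$ if $\hat y_t=0$. Let $\hat\theta_n$ be the smallest minimizer on $[0,1]$ of

$$\vartheta\mapsto\max_{2N\le j<4N}|\hat a_j-a_j(\vartheta)|.$$

We work on $G$, where the constants in $O(\cdot)$ below are absolute. The continuous process $|v^2-1|$ starts at $0$ and is at least $1/N$ at time $\kappa<1/2$. It therefore passes through $1/j$. The minimum defining $t_j$ is thus at most $2N^{-3}$, and

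$$\big||v_{t_j}^2-1|-1/j\big|\le3N^{-3}.$$

In particular, $v_{t_j}^2\in[1/2,3/2]$ for large $N$. Since $g_\theta$ is $4$-Lipschitz,

$$\hat s_{t_j}=\sigma(\theta,v_{t_j})+O(N^{-3})=1+\theta+a_j(\theta)/j^2+O(N^{-3}).$$

Likewise $\hat s_0=1+\theta+O(N^{-3})$. So $\hat a_j=a_j(\theta)+O(1/N)$, and the definition of $\hat\theta_n$ gives

$$\max_{0\le l<N}\big|\mathrm e^{\mathrm i2^l(\hat\theta_n-\theta)}-1\big|=O(1/N).\tag{A.3}$$

Suppose that $|\hat\theta_n-\theta|\ge2^{1-N}$. As $|\hat\theta_n-\theta|\le1$, some $0\le l<N$ satisfies $2^l|\hat\theta_n-\theta|\in[1,2]$. The left side of (A.3) is then at least $2\sin(1/2)$, which is impossible for large $N$.

Hence $|\hat\theta_n-\theta|<2^{1-N}$ on $G$. Along $n=N^{64}$ we conclude that

$$\mathbf R_n(\hat\theta_n,n^{-1/4})\le n^{1/2}\Big(4^{1-N}+\sup_{\theta,b,\rho}P(G^c)\Big)\longrightarrow0.\qquad\square$$
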